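# Cantor Sets of Switching Budgets in Small-Scale Sharing Markets with Bank Loans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bank-loan model of Xia, Shakkottai and Subramanian, a mean field market in which all servers ask one price and a client may overdraw at a penalty $\alpha>1$. We ask how often the client's optimal bid can change as her budget grows. The original analysis asserts that it changes finitely often. On an explicit open set of parameters, we show that this is true for Lebesgue almost every parameter and false for a Baire-generic one: generically, the budgets at which the bid switches contain a Cantor set. For long-lived agents who can buy more often than they can sell, we locate to first order the credit limit at which a single threshold gives way to this behavior. With uniformly distributed initial budgets, both the generic and the almost-everywhere statements pass to equilibria. In particular, they apply to all equilibria near the market simulated in the original paper, taken at price $6.082$.

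## I. Introduction

A sharing platform whose users alternate between buying and selling must decide what to do with a user who needs service and is short of money. Xia, Shakkottai and Subramanian [1] let her borrow from a bank and repay out of the surplus of the trade. Part of the appeal of their design is that equilibrium play looks easy to describe. Every server asks the same price $k$, and a client bids $k$ or $0$ according to her budget.

How complicated can that rule be? Lemma 6 of [1] states that it has finitely many intervals, because the gain from bidding has bounded variation. This inference is not valid: $t^2\sin(1/t)$ has bounded variation on $[0,1]$ and changes sign infinitely often. We show that the conclusion also fails, and that the rule can have uncountably many switching points.

The cause is a debt trap. A moderately indebted agent refuses loans and saves. A deeply indebted agent does not expect to stay long enough to recover, so she uses up her credit. Her value has a jump at the credit limit, and repeated borrowing copies this jump onto a dense set of budgets. An agent on the border between the two behaviors therefore compares a continuous value of saving with a densely discontinuous value of borrowing.

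### A. Mean Field Games

In a mean field equilibrium (MFE), each agent optimizes against a fixed population distribution, and the resulting behavior reproduces that distribution [2], [3]. In [1] the belief is one number, the probability $z$ that a client bids $0$. The existence proof there uses the finite-interval lemma. We give a short proof that avoids it, so the existence theorem of [1] stands.

### B. Other Related Work

Fractal value functions are known from gambling problems [4], [5], where bold play nevertheless gives a simple optimal rule. Cantor-like structure in optimal trajectories occurs in deterministic continuous-time control [6]. A border between accumulating and depleting wealth is familiar from growth theory [7].

The closest mathematical precedent concerns level sets. Garg [8] showed that a continuous nowhere monotone function has perfect level sets at generic levels. For the Takagi function, almost every level set is finite [9], while a generic one is uncountable [10]. We borrow the pattern of this dichotomy and the idea of repeatedly splitting a crossing. Those theorems do not apply here, because our function is discontinuous, is defined by an optimization, and has no level that can be varied separately from it. We know of no earlier result of this kind for a market model.

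### C. Main Results

Throughout, $\alpha>1$, and *generic* means outside a meager set.

1. In any open set of parameters with a debt trap, as defined in Section III, the switching set generically contains a Cantor set (Theorem 1).
2. We give an explicit such set in which, nevertheless, almost every parameter admits a best response with finitely many intervals (Theorem 2).
3. For long-lived agents, debt traps occur from a critical credit limit up to an exponentially larger one. If buying opportunities outnumber sales, a single threshold is optimal below the critical limit. Both statements allow an arbitrarily small relative margin around that limit (Theorem 3).
4. The generic and almost-everywhere statements hold for equilibria when initial budgets are uniform (Theorem 4). They apply around the simulated market of [1] at $k=6.082$ (Theorem 5).

## II. Mean Field Model

We recall the bank model of [1] under a unified price $k$, writing $c$ for $c_{serve}$.

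**Agent:** In each period an agent is a client with probability $p_c\in(0,1)$ and a server with probability $p_s=1-p_c$.

**Bids:** Servers ask $k$, which is a best response to clients who bid $0$ or $k$ [1, Sec. III-C]. Under belief $z$, an agent makes a sale with probability $q=p_s(1-z)$.

**State:** A sale adds $a=k-c$ to the budget $b\ge0$. A purchase yields surplus $s$ and changes the budget to
$$h(b)=b+s-k-\alpha(k-b)^+.$$
It is allowed when $h(b)\ge0$. We assume $\alpha>1$ and $\max\{c,\,s/(1+\alpha)\}<k<s$.

**Costs:** An unserved client suffers a cost $c_{lose}\ge0$, which leaves her budget unchanged.

**Regeneration:** An agent stays with probability $\beta\in(0,1)$. Otherwise she is replaced by an entrant whose budget has law $\Psi$.

**Best Response Policy:** The Bellman equation of [1] is
$$v(b)=q\big(a+\beta v(b+a)\big)+(p_s-q)\beta v(b)+p_c\max\big\{\beta v(b)-c_{lose},\ s-k+\beta v(h(b))\big\},\tag{1}$$
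where the second option requires $h(b)\ge0$. A best response is a measurable choice of maximizer.

**Mean Field Equilibrium:** A belief $z$ and a best response form an MFE if the stationary fraction $\gamma(z)$ of clients who bid $0$ equals $z$.

## III. Best Response Policy

### A. Value Function

The map $h$ has the fixed point $b^*=k-(s-k)/\alpha\in(0,k)$. Call $x=(b^*-b)/a$ the agent's *debt*, and set
$$N=\frac{\beta p_c}{1-\beta},\qquad \delta=\frac{\beta q}{1-\beta+\beta q},\qquad \mu=1+\alpha>2,\qquad L=\frac{b^*}{\mu a}.$$
A sale lowers the debt by $1$. A purchase multiplies a positive debt by $\mu$, and is allowed exactly when $x\le L$. We call $L$ the *credit limit* and $\lambda=(N,\delta,\mu,L)$ the *parameter*. Define also
$$P=\frac{N(1-\delta)}{1+N(1-\delta)},\qquad Q=(1-P)\delta .$$

**Lemma 1.** We have
$$v(b)=\frac{qa-p_cc_{lose}}{1-\beta}+\frac{s-k+c_{lose}}{\beta}\,V(x),$$
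where $V$ is the unique bounded function with $V=N$ on $(-\infty,0]$ and, for $x>0$,
$$V(x)=\delta V(x-1)+P\,\mathbf 1_{x\le L}\,D(x)^+,\qquad D(x):=1+V(\mu x)-\delta V(x-1).\tag{2}$$
On $(0,L]$, the gain from bidding $k$, the quantity $1+V(\mu x)-V(x)$, and $D(x)$ have the same sign.

*Proof:* If $b\ge b^*$ then $h(b)\ge b$, so the agent can buy forever and $V=N$. For $x>0$, substitution turns (1) into
$$V(x)=\beta\big\{qV(x-1)+(1-q)V(x)+p_c\mathbf 1_{x\le L}[1+V(\mu x)-V(x)]^+\big\}.$$
Solving each branch for $V(x)$ gives (2). On $(0,L]$, equation (2) reads
$$V(x)=\max\{\delta V(x-1),\ P(1+V(\mu x))+QV(x-1)\},\tag{3}$$
so it defines a monotone contraction of modulus $P+Q<1$. Finally, $1+V(\mu x)-V(x)=D(x)-PD(x)^+$ there. ∎

### B. Properties of the Value Function

Subscripts indicate dependence on parameters, and $V^{[\ell]}$ denotes $V$ with $L$ replaced by $\ell$.

**Lemma 2.**

1) $V$ is nonincreasing and left-continuous, and $V(0+)=N$. For $x>0$,
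$$N\delta^{\lceil x\rceil}\le V(x)\le N\min\{1,\delta^{\lceil x-L\rceil}\}.$$
2) Suppose $\lambda$ and $\lambda'$ share $N$ and $\delta$. If $d\ge(L-L')^+$ and $(\mu'-1)d\ge(\mu'-\mu)L$, then $V_{\lambda'}(x-d)\ge V_\lambda(x)$.
3) $V(x)$ is a supremum of functions of $(P,Q)$ whose derivatives up to order two are bounded on compact subsets of $\{P,Q\ge0,\ P+Q<1\}$. The bounds are uniform over these functions and over $x,\mu,L$.
4) If $(x_n,\lambda_n)\to(x,\lambda)$, then all limit points of $V_{\lambda_n}(x_n)$ and of $V_{\lambda_n}(x_n+)$ lie in $[V_\lambda(x+),V_\lambda(x)]$.

**Lemma 3.** Let $j(x)=V(x)-V(x+)$ and $x>0$.

1) $j(x)\ge Qj(x-1)$ and $j(L)\ge PD(L)$.
2) If $x\le L$ and $D(x)>0$, then $j(x)\ge P\min\{D(x),j(\mu x)\}$.
3) If $x<L$, then $j(x)\le(P+Q)\max\{j(x-1),j(\mu x)\}$.

**Lemma 4.** If $0<x\le L$, $D(x)\ge0$ and $V(\mu x)\le1/\mu$, then $D(x+1)\ge(1-\delta)^2$.

*Proof:* Lemma 2 follows by reading $V$ as an expected number of purchases. Lemmas 3 and 4 come from comparing the branches of (3). Appendix A has the details. ∎

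### C. Best Response Policy Characterization

The *switching set* $\Sigma$ consists of the debts $x\in(0,L)$ such that $D$ takes both strict signs in every neighborhood of $x$. By left-continuity, each strict sign is taken on a whole interval. Thus neither tie-breaking nor a change on a null set can remove a switch.

Call $\lambda$ *simple* if some best response has finitely many intervals of constancy. Equivalently, $D$ alternates between strict signs only finitely often on $(0,L]$.

An open set of parameters is a *trap region* if each of its points has a neighborhood on which, for some constants $\ell\ge1$ and $\sigma>0$, the following hold.

- **(T1)** $\mu\ell+3<L$, and $D<0$ on $[\ell,\mu\ell+1]$.
- **(T2)** $D\ge\sigma$ on $[L-2,L]$.
- **(T3)** If $\ell\le x\le L/\mu$ and $D(x)\ge0$, then some integer $n\ge0$ satisfies $3x/2\le\mu x-n\le L$ and $D(\mu x-n)>0$.

In words, agents save at moderate debts, they borrow near the limit, and borrowing above $\ell$ can lead to borrowing at a larger debt.

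**Theorem 1.** For a generic parameter in a trap region, $\Sigma$ contains a Cantor set.

*Proof:* As $\mu$ increases, the jumps of the value of borrowing move left faster than a sign change of $D$ can. When a jump overtakes a sign change, it splits that change into three. A category argument repeats this indefinitely. See Appendix A. ∎

Let $\mathcal R$ be the open set of parameters with $\mu>2$, $L>\mu(\mu+1)$, and
$$\text{(R1) } N\delta^2(1-\delta)>1,\qquad \text{(R2) } N\delta^{L/\mu+1}>2.6,\qquad \text{(R3) } N\delta^{L-3}<1 .$$

**Theorem 2.** The set $\mathcal R$ is a trap region, so $\Sigma$ contains a Cantor set for generic $\lambda\in\mathcal R$. Lebesgue almost every $\lambda\in\mathcal R$ is simple.

*Proof:* A supersolution of (2) gives (T1)–(T3). The boundary of the bidding region in the $(x,\mu)$-plane then has locally finite length, so almost all of its slices are finite. See Appendix A. ∎

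The next result locates the onset of the trap at $L^*=\ln N/\ln(1/\delta)$.

**Theorem 3.**

1) If (R1) holds and $N\delta^{L+1}\ge2$, then a single-threshold rule is a best response.
2) For every $\varepsilon>0$ and $\Gamma>2$ there is an $N_0$ such that the following inequalities define a trap region:
$$N>N_0,\qquad 2<\mu<\Gamma,\qquad \Gamma^{-1}<N(1-\delta)<\Gamma,\qquad (1+\varepsilon)L^*<L<e^{N/3}.$$

*Proof:* In the first case, credit beyond debt $1$ is never used. In the second, an agent who borrows at a large debt expects only $O(\log L)$ further purchases. See Appendix A. ∎

To interpret this, fix $p_c$, $\alpha$ and $z<1$, and let $\beta\to1$. Then
$$N(1-\delta)\to\frac{p_c}{q},\qquad L^*\sim\frac{q}{1-\beta}\ln\frac1{1-\beta}.$$
If $p_c>q$, part 1 eventually covers all $L<(1-\varepsilon)L^*$, so the transition is sharp to first order. Since $L=b^*/(\mu a)$, traps arise when the server's margin $a$ is thin.

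## IV. Mean Field Equilibrium

We now let the belief be determined by the market.

**Lemma 5.** For every $\Psi$ and every best response to $z$,
$$1-\gamma(z)=\frac1N\int V\Big(\frac{b^*-b}{a}\Big)\,d\Psi(b).$$
Consequently an MFE exists.

*Proof:* We use the standard occupation-measure identity. Let $b_t$ be the budget of a surviving agent of age $t$. The stationary law is $\pi_z=(1-\beta)\sum_t\beta^t\,\mathrm{Law}(b_t)$. By the proof of Lemma 1, $V/\beta$ is the discounted number of purchases under any best response. Hence
$$\mathbb E_\Psi V=\beta p_c\sum_t\beta^t\,\mathbb P(\text{the bid at }b_t\text{ is }k)=N(1-\gamma(z)).$$
By Lemma 2(3), $\gamma$ is continuous on $[0,1]$, so it has a fixed point. ∎

From now on $\Psi=U[0,B]$ with $B>b^*$. A *market* is a vector $(\beta,p_c,\alpha,s,c,k,B)$, ranging over an open subset of $\mathbb R^7$. The value of $c_{lose}$ does not affect the bids. The equilibrium equation is
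$$z=\frac aB\int_0^{\mu L}\Big(1-\frac{V(x)}N\Big)dx,\tag{4}$$
and all its solutions lie in $(0,b^*/B]$.

**Theorem 4.**

1) Fix a trap region. For a generic market, every MFE whose parameter lies in that region has a switching set containing a Cantor set.
2) For almost every market, every MFE parameter that lies in $\mathcal R$ is simple.

*Proof:* Equation (4) expresses $B$ as a semiconcave function of $z$. Such functions preserve both null sets and meager sets. See Appendix B. ∎

In case 1 the switches occur at budgets that agents actually hold, because $\pi_z\ge(1-\beta)\Psi$. Every rule with finitely many intervals then prescribes a strictly suboptimal bid to a positive fraction of the population.

## V. Case Study: The Computing Market

The price sweep in [1, Fig. 5] uses
$$\beta=0.98,\quad p_c=0.5,\quad\alpha=1.1,\quad s=8,\quad c=6,\quad B=5.\tag{5}$$
At $k=7$ and the reported trade ratio of $84.3\%$, we get $L\approx2.90$ and $N\delta^2(1-\delta)\approx1.03$. Theorem 3(1) applies, so a single threshold is optimal against that belief. At a lower price the picture changes.

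**Theorem 5.** The market (5) with $k=6.082$ has an open neighborhood in which every MFE has its parameter in $\mathcal R$. For a generic market in this neighborhood, the switching set of every MFE contains a Cantor set. For almost every market in it, every equilibrium belief is supported by a rule with finitely many intervals.

*Proof:* Appendix C derives (R1)–(R3) from (4). The other claims then follow from Theorem 4 and Lemma 5. ∎

## VI. Conclusion

A single price and a binary bid do not guarantee a finitely describable equilibrium. On an open set of bank-loan markets, finitely many intervals suffice almost surely, while uncountably many switches are needed generically.

This concerns exact optimality. Since $D$ has variation at most $2N$, some rule with at most $N/\varepsilon$ switches in $(0,L]$ errs only where $|D|\le\varepsilon$. We have proved almost-everywhere simplicity in trap regions only for $\mathcal R$. We also do not determine which behavior occurs in any one prescribed market of Theorem 5.

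## Appendix

### A. Proofs in Section III

**Proof of Lemma 2.** Since $N=P(1+N)+QN$, the operator in (2) preserves nonincreasing left-continuous functions with values in $[0,N]$. The bounds follow from $V(x)\ge\delta V(x-1)$, which is an equality above $L$. For small $x>0$, equation (3) gives $N-V(x)\le P(N-V(\mu x))$, so $V(0+)=N$. This proves 1).

Equation (2) is equivalent to
$$V(x)=QV(x-1)+P\max\{V(x),\,1+V(\mu x)\},$$
with the second option available only for $x\le L$. Consider independent events, each of which is a buying opportunity, a sale or an exit, with probabilities $P$, $Q$ and $1-P-Q$. Then $V$ is the maximal expected number of purchases before exit.

For 2), let an agent with parameter $\lambda'$ and initial debt $x-d$ copy an optimal agent with parameter $\lambda$ and initial debt $x$. Their debts always satisfy $X'\le\max\{X-d,0\}$. Sales clearly preserve this, as does any purchase with $X'\le0$. At a purchase with $X'>0$ we have $X\le L$. Hence $X'\le L-d\le L'$, and $\mu'X'\le\mu'(X-d)\le\mu X-d$. So copying is feasible.

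For 3), a strategy selects the finite event sequences that end in a purchase. Its feasibility does not depend on $(P,Q)$. Its payoff is a power series in $(P,Q)$ whose nonnegative coefficients are at most those of $1/(1-P-Q)$. This gives the derivative bounds.

Finally, 3) and two applications of 2) give $d_n\to0$ such that, uniformly in $y$,
$$V_\lambda(y+d_n)-o(1)\le V_{\lambda_n}(y)\le V_\lambda(y-d_n)+o(1).$$
This proves 4). ∎

**Proof of Lemma 3.** From $x$ to $x+$, the first branch of (3) falls by $\delta j(x-1)$ and the second by $Pj(\mu x)+Qj(x-1)$. At $x$, the second branch exceeds the first by $PD(x)$. To the right of $L$ only the first branch is available. Since $Q\le\delta\le P+Q$, all three claims follow. ∎

**Proof of Lemma 4.** We have $V(x)\le1+V(\mu x)$ and $V(\mu x+\mu)\ge\delta^{\lceil\mu\rceil}V(\mu x)$. Therefore
$$D(x+1)\ge1-\delta-(\delta-\delta^{\lceil\mu\rceil})V(\mu x)\ge(1-\delta)\Big(1-\delta\,\frac{\lceil\mu\rceil-1}{\mu}\Big)\ge(1-\delta)^2.\qquad∎$$

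**Proof of Theorem 1.** It suffices to show that every nonempty open subset $\mathcal O$ of the trap region contains a nonempty open set on which the conclusion is generic. We may take $\ell$ and $\sigma$ constant on $\mathcal O$.

*Step 1: The value of saving is continuous.* Let
$$x_1=\inf\{x\ge\ell:D(x)>0\}\in[\mu\ell+1,L-2].$$
An agent who starts below $x_1$ and borrows only when $D>0$ buys only at debts below $\ell$, and she stays below $x_1$. Hence $V=V^{[\ell]}$ on $(-\infty,x_1)$.

Put $\bar j=\sup_{x<x_1}j(x)$. We have $j=0$ on $(-\infty,0]$. Lemma 3(3) gives $j\le(P+Q)\bar j$ on $(0,\ell]$, and (2) gives $j\le\delta\bar j$ on $(\ell,x_1)$. Thus $\bar j=0$, and
$$D(x)-D(x+)=j(\mu x)\qquad(0<x<x_1+1).\tag{6}$$

*Step 2: Brackets.* A *bracket* at $\lambda$ is an interval $[x_-,x_+]$ with rational endpoints such that $D<0$ near $(x_-,\lambda)$ and $D>0$ near $(x_+,\lambda)$, jointly in debt and parameter. Being a bracket is an open condition on $\lambda$.

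We shall use the following observation. If $D(x)\ne0$, there are rational points just left of $x$ near which $D$ has that sign jointly. To see this, use left-continuity to move to a point $x'$ such that $V$ is continuous at $x'-1$ and $\mu x'$. Then apply Lemma 2(4).

Choose a parameter in $\mathcal O$ with $x_1<\inf_{\mathcal O}x_1+\frac12$. By (T1) and the observation, it has a bracket $I_0$ with left endpoint above $\mu\ell$ and right endpoint below $\inf_{\mathcal O}x_1+1$. On a neighborhood $\mathcal O'\subset\mathcal O$ of this parameter, $I_0$ is a bracket and
$$I_0\subset(\mu\ell,\ x_1+1).$$

*Step 3: Every bracket can be split.* Let $[x_-,x_+]\subset I_0$ be a bracket at $\lambda_0\in\mathcal O'$. A *reversal* is a pair $x_-<y<y'<x_+$ with $D(y)>0>D(y')$. We claim that reversals occur at parameters arbitrarily close to $\lambda_0$.

Suppose not. We vary only $\mu$, starting from its value $\mu_0$ at $\lambda_0$. At $\mu_0$, let
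$$\tau=\inf\{x\in[x_-,x_+]:D(x)>0\}\in(x_-,x_+).$$
Then $D\le0$ on $[x_-,\tau]$ and $D\ge0$ on $(\tau,x_+)$. By (6), $D(\tau)=0$ and $j(\mu_0\tau)=0$.

*(a) A path to the credit limit.* Start from $t_0=\tau$ and apply (T3) repeatedly. This gives points $t_{i+1}=\mu_0t_i-n_i\le L$ with $D(t_{i+1})>0$, until the first index $m\ge0$ with $\mu_0t_m>L$.

Lemma 3 shows inductively that for $1\le i\le m$,
$$j(t_i)=j(t_i-1)=j(\mu_0t_i)=0.$$
In particular $t_i<L$, because $j(L)>0$. By Lemma 2(4), after decreasing $\sigma$, we have $D\ge\sigma$ on a neighborhood of each $(t_i,\mu_0)$ with $1\le i\le m$.

Fix a small $\eta>0$, put $\mu_1=\mu_0+\eta$, and then take a large integer $r>m$. For $m\le i<r$, choose integers $n_i$ such that
$$t_{i+1}=\mu_0t_i-n_i\in[L-\tfrac32,L-\tfrac12).$$
Choose $n_r$ with $L+n_r\in(\mu_0t_r,\mu_0t_r+1]$. All these integers are nonnegative, since $\mu_0t_i>L$ for $m\le i\le r$.

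*(b) A persistent jump.* For $\mu\in[\mu_0,\mu_1]$, define
$$\xi_{r+1}(\mu)=L,\qquad \xi_i(\mu)=\frac{\xi_{i+1}(\mu)+n_i}{\mu}\quad(0\le i\le r).$$
Then $0<\xi_i(\mu_0)-t_i<2^{i-r-1}$, so $\xi_i(\mu_0)\le L$ for all $i$ when $r$ is large. Moreover,
$$\mu\big(\xi_i(\mu_0)-\xi_i(\mu)\big)=(\mu-\mu_0)\xi_i(\mu_0)+\xi_{i+1}(\mu_0)-\xi_{i+1}(\mu).$$
Since $\mu>2$, backward induction gives $0\le\xi_i(\mu_0)-\xi_i(\mu)\le L\eta$. This bound does not depend on $r$.

For small $\eta$ and all large $r$, it follows that throughout $[\mu_0,\mu_1]$:

- $\xi_0(\mu)\in(x_-,x_+)$;
- for $1\le i\le m$, $\xi_i(\mu)<L$ and $(\xi_i(\mu),\mu)$ lies in the neighborhood from (a);
- for $m<i\le r$, $\xi_i(\mu)\in[L-2,L]$.

Hence $D_\mu(\xi_i(\mu))\ge\sigma$ for $1\le i\le r+1$. Lemma 3 carries the jump at $L$ backward along this finite path. It yields a constant $J>0$, independent of $\mu$, with $j_\mu(\mu\xi_0(\mu))\ge J$.

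Set $\varphi(\mu)=D_\mu(\xi_0(\mu))$ and $\psi(\mu)=D_\mu(\xi_0(\mu)+)$. By (6), $\varphi-\psi\ge J$. By Step 1 and Lemma 2(4), $\varphi$ is upper semicontinuous and $\psi$ is lower semicontinuous. Since $\xi_0(\mu_0)>\tau$, we have $\psi(\mu_0)\ge0$.

*(c) The jump overtakes the sign change.* Let $x\in[x_-,\tau]$. Lemma 2(2) and Step 1 give
$$V_{\mu_1}(x-1-\ell\eta)\ge V^{[\ell]}_{\mu_1}(x-1-\ell\eta)\ge V^{[\ell]}_{\mu_0}(x-1)=V_{\mu_0}(x-1).$$
Also $\mu_1(x-\ell\eta)\ge\mu_0x$, because $x>\mu_1\ell$. Since $V_{\mu_1}\le V_{\mu_0}$ by Lemma 2(2), we obtain
$$D_{\mu_1}(x-\ell\eta)\le D_{\mu_0}(x)\le0.$$
Thus $D_{\mu_1}\le0$ on $[x_-,\tau-\ell\eta]$.

On the other hand, $\mu_1\xi_0(\mu_1)\le\mu_0\xi_0(\mu_0)$. Since $\tau/\mu_1>\ell$, for large $r$ this gives
$$\xi_0(\mu_1)\le\tau+2^{-r}-\eta\tau/\mu_1<\tau-\ell\eta.$$
Therefore $\varphi(\mu_1)\le0$.

The closed sets $\{\varphi\ge J/2\}$ and $\{\psi\le-J/2\}$ cover $[\mu_0,\mu_1]$. The first contains $\mu_0$ and the second contains $\mu_1$, so they intersect. At a common point, $D(\xi_0)>0>D(\xi_0+)$. This gives a reversal and proves the claim.

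*Step 4: Iteration.* By the observation in Step 2, a bracket with a reversal contains two disjoint brackets. Fix a rational interval $I\subset I_0$. Among the parameters in $\mathcal O'$ for which $I$ is a bracket, those for which it contains two disjoint brackets form an open dense set, by Step 3.

There are countably many such $I$. Hence, for generic $\lambda\in\mathcal O'$, every bracket inside $I_0$ contains two disjoint brackets. We obtain an infinite binary tree of nested brackets. Its branches intersect in uncountably many disjoint nonempty closed intervals, so all but countably many of these are points. Each such point lies in $\Sigma$. The compact set $\Sigma\cap I_0$ is therefore uncountable, and so it contains a Cantor set. ∎

**Proof of Theorem 2.** Write $W=V^{[1]}$. Then $W(x)=\delta W(x-1)$ for $x>1$, and $N\delta^{x+1}<W(x)\le N\delta^{x-1}$ for $x>0$. We first show that (R1) alone implies
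$$x\ge1,\ W(x)>2\quad\Longrightarrow\quad 1+W(\mu x)<W(x).\tag{7}$$
With $n=\lfloor x\rfloor$, we have $W(x)-W(\mu x)\ge(1-\delta^n)W(x)$. This exceeds $1$ if $\delta^n\le\frac12$. Otherwise it is at least $N\delta\cdot\delta^n(1-\delta^n)\ge N\delta^2(1-\delta)>1$, because $t(1-t)$ decreases on $[\frac12,1]$.

*Step 1: A supersolution.* Let $K=1+1/\mu<1.5$, and define $u$ by $N\delta^{u+1}=K$. By (R2) and (R3), $L/\mu<u<L$. We claim that
$$V(x)\le\bar V(x):=\max\{W(x),\,K\delta^{(x-L)^+}\}.\tag{8}$$
Note that $\bar V=W$ on $(-\infty,u]$. By (R3), $\bar V(y)=K\delta^{y-L}$ for $y\ge L$. By (R2),
$$\bar V(\mu u)=K\big(\delta^{u-L/\mu}\big)^\mu<K(15/26)^\mu<\frac K{\mu+1}=\frac1\mu.\tag{9}$$
Here we used that $(\mu+1)(15/26)^\mu$ decreases for $\mu\ge2$ and equals $675/676$ at $\mu=2$.

Next,
$$1+\bar V(\mu x)<W(x)\qquad(1\le x\le u).\tag{10}$$
For $x\le L/\mu$, this follows from (7) and $W(x)>2.6>1+K$. On $[L/\mu,u]$, it suffices to show $1+K\delta^{\mu x-L}<N\delta^{x+1}$. This holds at the endpoints by (R2) and (9), and between them by convexity in $\delta^x$.

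On $[u,L]$, inequality (9) gives $1+\bar V(\mu x)\le K\le\bar V(x)$. We also have $\delta\bar V(x-1)\le\bar V(x)$ for all $x>0$. The second branch of (3) is a convex combination of $1+\bar V(\mu x)$ and $\delta\bar V(x-1)$, so $\bar V$ is a supersolution on $[1,\infty)$. On $(0,1)$, the equation involves only points where $\bar V=W$, and it holds with equality. This proves (8).

*Step 2: The trap conditions.* Since $W\le V\le\bar V$, we have $V=W$ on $(-\infty,u]$, and (10) gives $D<0$ on $[1,u]$. As $u>\mu+1$, condition (T1) holds with $\ell=1$. Condition (T3) is vacuous.

By (9) and Lemma 4, any $x\in[1,L]$ with $D(x)\ge0$ has $D(x+1)\ge(1-\delta)^2$. Consequently, if $x\in[1,L]$ and $D(x)\le0$, then $D<0$ at all the points $x-1,x-2,\dots$ that are at least $1$. It follows that $V(x)=W(x)$.

Now let $x\in[L-2,L]$. If $D(x-1)\ge0$, then $D(x)\ge(1-\delta)^2$. Otherwise $D(x)\ge1-W(x)\ge1-N\delta^{L-3}>0$. This proves (T2).

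The same observation shows that, on $[1,L]$,
$$D(x)>0\iff G(x,\mu):=1+V(\mu x)-W(x)>0.\tag{11}$$
Indeed, $D(x)>0$ gives $1+V(\mu x)>V(x)\ge W(x)$, while $D(x)\le0$ gives $1+V(\mu x)\le V(x)=W(x)$.

*Step 3: Almost every parameter is simple.* Fix $N,\delta,L$. On the open set of pairs $(x,\mu)$ with $\lambda\in\mathcal R$ and $\mu<x<L$, use the coordinates $(x+\mu,\ x\mu)$.

Suppose $x'+\mu'\le x+\mu$ and $x'\mu'\ge x\mu$. Then $(t-\mu)(t-x)\le(t-\mu')(t-x')$ for $t>0$. Taking $t=\mu'$ gives $\mu'\ge\mu$. Since $x'\le x-(\mu'-\mu)$, Lemma 2(2) yields
$$W_{\mu'}(x')\ge W_\mu(x),\qquad V_{\mu'}(\mu'x')\le V_\mu(\mu x).$$
Thus $G$ is nondecreasing in the first coordinate and nonincreasing in the second.

It follows that any two relative boundary points of $\{G>0\}$ are ordered coordinatewise. Otherwise, the one with larger sum and smaller product would be an interior point. In these coordinates, the boundary therefore lies on a Lipschitz graph over the diagonal.

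Every boundary point has $x\ge\mu+1$, and the coordinate change is bi-Lipschitz on compact subsets of $\{x>\mu\}$. So the boundary has finite length over each compact range of $\mu$. A planar set of finite one-dimensional Hausdorff measure meets almost every line of a parallel family in a finite set [11, Thm. 7.7].

By (11), for almost every $\mu$ the set $\{D>0\}\cap[1,L]$ is a finite union of intervals. On $(0,1]$, the function $D(x)=1+V(\mu x)-\delta N$ is monotone. Hence $\lambda$ is simple for almost every $\mu$.

Finally, having at least $n$ strict sign alternations is an open condition, by the observation in Step 2 of Theorem 1. The non-simple parameters thus form a Borel set, and Fubini's theorem completes the proof. ∎

**Proof of Theorem 3.** For 1), $D$ is nonincreasing on $(0,1]$, which settles the case $L\le1$. If $L>1$, then $W>2$ on $[1,L]$. By (7), $W$ solves (2) with limit $L$, and $D<0$ on $[1,L]$. A threshold rule is therefore optimal.

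For 2), all estimates are uniform over the stated set as $N\to\infty$. Note that $\delta\to1$ and $N\delta^L<N^{-\varepsilon}$. Fix an even integer $\ell\ge10\Gamma$. For large $N$,
$$N\delta^3(1-\delta^{\ell/2})>4.\tag{12}$$

*Condition (T3).* Let $x\in[\ell,L]$ with $D(x)\ge0$. Put $n=\lfloor x/2\rfloor$ and $\theta=\delta^n$. The points $\mu x-i$ with $0\le i<n$ all exceed $3x/2$. Call $x$ *terminal* if none of them is a point of $(0,L]$ with $D>0$.

For terminal $x$, we have $V(\mu x)=\theta V(\mu x-n)\le\theta V(x)$. Together with $V(x)\le1+V(\mu x)$, this gives
$$N\delta^3\theta^2\le V(x)\le\frac1{1-\theta}.$$
Since $\theta\le\delta^{\ell/2}$, inequality (12) forces $\theta<\frac12$. Hence $V(x)<2$ and $V(\mu x)<1$. By Lemma 1, every $y\in(0,L]$ with $V(y)<1$ has $D(y)>0$. So a terminal point has $\mu x>L$, which proves (T3).

If $x$ is not terminal, then $V(x)\le1+V(x')$ for some $x'\in[3x/2,L]$ with $D(x')>0$. Iterating up to a terminal point gives
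$$V(x)\le2+\log_{3/2}(L/x)\qquad\text{whenever }x\in[\ell,L],\ D(x)\ge0.\tag{13}$$

*Condition (T1).* On $[\ell,\mu\ell+1]$, we have $V\ge N\delta^{\mu\ell+2}=(1-o(1))N$. The right side of (13) is at most $2+0.83N$. Hence $D<0$ on this interval for large $N$. Also $L\to\infty$, so $\mu\ell+3<L$.

*Condition (T2).* Suppose $x\in[L-3,L]$ and $D(x)\le0$. Then $V(x)\ge1$. If no point $x-n\ge\ell$ with integer $n\ge1$ had $D\ge0$, we would get $V(x)\le N\delta^{x-\ell}=o(1)$. So let $x'=x-n$ be the largest such point.

Then $1\le V(x)=\delta^nV(x')\le\delta^nN$, so $n\le L^*$. Since $L>(1+\varepsilon)L^*$, this gives $L/x'=O(1)$. Now (13) yields $\delta^{-n}\le V(x')=O(1)$, and therefore
$$V(\mu x')\le N\delta^{2x'-L}\le N\delta^{L-2n-6}=o(1).$$
Lemma 4 gives $D(x'+1)>0$, contradicting the choice of $x$ and $x'$.

Thus $D>0$ on $[L-3,L]$. On this interval $V(\mu x)\le N\delta^{L-6}=o(1)$. A second use of Lemma 4 gives $D\ge(1-\delta)^2$ on $[L-2,L]$. ∎

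### B. Proofs in Section IV

**Proof of Theorem 4.** Write $w=(\beta,p_c,\alpha,s,c,k)$. By (4), $z\in(0,1)$ is an equilibrium belief exactly when
$$B=B_w(z):=\frac az\int_0^{\mu L}(1-V/N)\,dx .$$
This function is jointly continuous, by Lemma 2(4) and dominated convergence. By Lemma 2(3), it is locally semiconcave in $z$, meaning that it is locally a concave function plus a quadratic. In particular, $B_w$ is locally Lipschitz and maps null sets to null sets.

It also maps meager sets to meager sets. By semiconcavity, the set
$$C=\{z:\ B'_w(z+)\le0\le B'_w(z-)\}$$
is closed in $(0,1)$, and $B_w$ is strictly monotone near every point outside $C$. The derivative exists and vanishes at all but countably many points of $C$. So $B_w(C)$ is null and $\sigma$-compact, hence meager. Off $C$, the map is a local homeomorphism.

Let $Z$ be a meager $F_\sigma$ set containing the exceptions in Theorem 1, or a null Borel set containing the non-simple parameters of $\mathcal R$. The map $(w,z)\mapsto\lambda$ is a submersion, since its Jacobian in $(p_c,z,\alpha,c)$ is triangular with nonzero diagonal. The preimage $S$ of $Z$ is therefore meager or null, respectively.

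The exceptional markets lie in the image of $S$ under $(w,z)\mapsto(w,B_w(z))$. This image is analytic, so it is measurable and has the Baire property [12]. Its section at $w$ is $B_w(S_w)$.

A set with the Baire property is meager exactly when its generic section is meager (Kuratowski–Ulam [12, Thm. 8.41]). Applying this first to $S$ and then to its image proves 1). Fubini's theorem proves 2) in the same way. ∎

### C. Proofs in Section V

**Proof of Theorem 5.** At the stated market,
$$N=24.5,\quad\mu=2.1,\quad a=0.082,\quad b^*=4.33836\ldots,\quad L=25.1937\ldots$$
Thus $L>\mu(\mu+1)$, $L/\mu<12$, $\mu L>52$ and $\mu L-L>27$.

Take any MFE and put $\chi=\delta/(1-\delta)=24.5(1-z)$. Equation (4) becomes
$$\chi=\chi_0+0.0164\int_0^{\mu L}V\,dx,\qquad 3.242<\chi_0<3.243.\tag{14}$$

*Condition (R1).* Since $\delta\le49/51$, equation (4) and Lemma 2(1) give
$$z\ge0.0164\sum_{i=1}^{27}\big(1-(49/51)^i\big)>0.177.$$
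So $\chi<20.2$. The lower bound in Lemma 2(1) turns (14) into
$$\chi\ge3.242+0.4018\,\chi\,(1-\delta^{52}).$$
If $\chi\le5.4$, then $\delta^{52}<0.0002$, and this inequality gives $\chi>5.41$, a contradiction. Hence $5.4<\chi<20.2$.

On this range $N\delta^2(1-\delta)=24.5\chi^2/(1+\chi)^3$ is decreasing. It exceeds $1.04$ at $\chi=20.2$, which proves (R1).

*Condition (R2).* Since $\delta>27/32$, we have $N\delta^{L/\mu+1}>24.5\,(27/32)^{13}>2.69$.

*Condition (R3).* Suppose $N\delta^{L-3}\ge1$. Because $24.5\,(32/37)^{22.19}<1$, we have $\delta>32/37$, that is, $\chi>6.4$.

Define $L'>L$ by $N\delta^{L'-4}=1$. Then $(N,\delta,\mu,L')\in\mathcal R$, since (R1) is unchanged, $N\delta^{L'-3}=\delta<1$, and
$$N\delta^{L'/\mu+1}=N^{1-1/\mu}\delta^{1+4/\mu}>\sqrt{24.5}\,(32/37)^3>3.$$

Let $U(x)=N\delta^{(\lceil x\rceil-1)^+}$, $K=31/21$, and
$$d=4+\frac{\ln K}{\ln(1/\delta)}\le4+0.39(1+\chi).$$
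Since $V\le V^{[L']}$, the bound (8) for the limit $L'$ gives
$$V(x)\le\max\big\{U(x),\ \min\{K,U(x-d)\}\big\}.$$
Compared with $U$, the right side has the same superlevel sets above height $K$. Below that height, its superlevel sets are longer by $d$. Hence
$$\int_0^\infty V\,dx\le N(1+\chi)+Kd\le31+25.1\chi .$$
Inserting this into (14) gives $\chi<6.38$, a contradiction. So every MFE of this market has its parameter in $\mathcal R$.

Finally, consider a sequence of markets converging to this one. By continuity of (4), every limit point of their equilibrium beliefs is an equilibrium belief of the limit market. Since $\mathcal R$ is open, all MFEs of all sufficiently close markets have their parameters in $\mathcal R$. ∎
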